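\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{times,amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\Rt}{\tilde{\mathrm{R}}}
\newcommand{\Reg}{\mathrm{Reg}_{\mathrm{CB}}}
\newcommand{\NTK}{K_{\mathrm{NTK}}}

\title{Online Neural Regression with a Scalar Recursion:\\ A Short Proof of Logarithmic Regret and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{deb} state that online gradient descent on a randomly perturbed wide network has $\cO(\log T)$ regret for square loss and for KL loss. We give one short proof of both bounds, with the width chosen after the radius of the comparator ball, as in their work. The learner tracks a scalar gradient recursion, and every comparator is nearly constant in the input. No quadratic growth, Hessian bound, interpolation theorem or assumption on the Neural Tangent Kernel (NTK) is used.

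The proof also shows that the bounds say less than was intended. At these widths the assumed lower bound on the NTK fails with high probability. If the radius is instead computed from a valid lower bound on the NTK, the regret of every learner can be $\Omega(T)$. We do not recover the two contextual bandit bounds deduced in that work: we show that they fail on instances that satisfy their assumptions.
\end{abstract}

\section{Introduction}

In a Contextual Bandit (CB) problem, a learner repeatedly sees $K$ context vectors, picks one, and observes the loss of that choice alone. \citet{fr} and \citet{fk}, building on \citet{al}, reduce this problem to online regression with square loss and KL loss respectively. When the regression class contains the true mean loss, $\cO(\log T)$ regression regret gives bandit regret $\tilde\cO(\sqrt{KT})$ or $\tilde\cO(\sqrt{KL^*}+K)$, where $L^*$ is the total loss of the best policy.

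\citet{deb} apply this plan to wide networks. Their main result is the $\cO(\log T)$ regression bound, stated as Theorem 3.2 for square loss and Theorem 3.3 for KL loss. The bandit bounds, Theorems 4.1 and 4.2, are deduced from it.\footnote{Theorem, assumption and appendix numbers for that paper refer to its arXiv version.} We first describe what makes their argument difficult, and then what replaces it.

\subsection{Gaps in the Existing Analysis}

\begin{enumerate}
\item \textbf{Many ingredients:} The argument starts from a regret theorem for almost convex losses with Quadratic Growth (QG) and unique minimizers. Applying it takes a Hessian bound for deep networks, a strong convexity lemma, a Polyak--\L ojasiewicz inequality, and an interpolation theorem proved through convergence of gradient descent. KL loss takes a second pass.
\item \textbf{Strong convexity:} The strong convexity lemma is incorrect (Remark~\ref{rem:sc}), so shortening the existing steps would not give a proof.
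\item \textbf{Order of the parameters:} The comparator ball has radius $\rho=\Theta(\sqrt T/\lambda_0)$, and the width $m=\Omega(T^5L/\lambda_0^6)$ is chosen afterwards. But $\lambda_0$ is assumed to be a lower bound on the NTK, which itself depends on $m$. The truth of the result depends on which is chosen first (Table~\ref{tab}).
\end{enumerate}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
Problem & Parameters & Regret\\
\hline\hline
Regression & $\lambda_0$ and $\rho$ first, then $m$, as in \citet{deb} & $\cO(\log T)$, Theorem~\ref{thm:main}\\
\hline
Regression & $\lambda_0$ a valid NTK bound at the width used & $\Omega(T)$, Theorem~\ref{thm:lower}\\
\hline
Bandits & any choice & $\Omega(T)$, Theorem~\ref{thm:bandit}\\
\hline
\end{tabular}
\caption{Worst-case regret. Both lower bounds hold for every algorithm.}
\label{tab}
\end{table}

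\subsection{Our Contributions}

\begin{enumerate}
\item \textbf{A short proof:} We prove both $\cO(\log T)$ bounds for the same network, perturbation, training loss, projection and regret (Theorem~\ref{thm:main}). The only results we quote are Hoeffding's inequality and the norm bound for a Gaussian matrix. The bound holds for all data sequences simultaneously.
\item \textbf{Limits of the regression bound:} The smallest NTK eigenvalue of this network is $\cO(1/m)$ (Proposition~\ref{prop:ntk}). Enlarging the ball accordingly makes the claim false (Theorem~\ref{thm:lower}).
\item \textbf{Bandits:} No algorithm has sublinear regret under the stated bandit assumptions (Theorem~\ref{thm:bandit}). We record what classical arguments give under a stronger assumption (Proposition~\ref{prop:repair}).
\end{enumerate}

\section{Online Neural Regression: Model and Algorithm}
\label{sec:setting}

The model in this section is that of \citet{deb}, in notation that covers both losses.

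\textbf{Problem:} In round $t\in[T]$, $T\ge2$, the learner sees $\x_t\in\R^d$ with $\|\x_t\|\le1$. It outputs a score $u$, which represents the prediction $\psi(u)$, and then sees $y_t$. There are two cases:
\begin{align*}
\text{square loss:}\quad&\psi(u)=u, && \ell(y,u)=\tfrac12(y-u)^2, && y\in[0,1];\\
\text{KL loss:}\quad&\psi(u)=\tfrac1{1+e^{-u}}, && \ell(y,u)=y\ln\tfrac{y}{\psi(u)}+(1-y)\ln\tfrac{1-y}{1-\psi(u)}, && y\in[z,1-z],
\end{align*}
where $z>0$ is fixed. In both cases the derivatives in $u$ are $\ell'=\psi(u)-y$ and $\ell''=\psi'(u)\in(0,1]$.

\textbf{Network:} Let $\phi$ be Lipschitz and continuously differentiable. For $\theta=(W^{(1)},\dots,W^{(L)},\bv)\in\R^p$, put
\[
\alpha^{(0)}=\x,\qquad \alpha^{(l)}=\phi\big(m^{-1/2}W^{(l)}\alpha^{(l-1)}\big)\in\R^m,\qquad f(\theta;\x)=m^{-1/2}\bv^\top\alpha^{(L)}.
\]
At the initial point $\theta_0$, the matrix entries are independent $\mathcal N(0,\sigma_0^2)$ with $\sigma_0\le\sigma_1/2$, and $\|\bv_0\|=1$. The comparator ball is
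\[
B=\big\{\theta:\ \|W^{(l)}-W_0^{(l)}\|_F\le\rho\ \text{ for } l\in[L],\quad \|\bv-\bv_0\|\le\rho_1\big\}.
\]

\textbf{Perturbation:} Draw independent uniform $\varepsilon_1,\dots,\varepsilon_S\in\{\pm1\}^p$, where $1\le S\le c_S\log(2m)$. For a constant $c_p>0$, let
\[
\xi_s=c_pm^{-1/4}\varepsilon_s,\qquad f_s(\theta;\x)=f(\theta;\x)+\langle\xi_s,\theta-\theta_0\rangle,\qquad N=\|\xi_s\|^2=\frac{c_p^2\,p}{\sqrt m}\ge c_p^2\sqrt m .
\]
The prediction is the average of the $\psi(f_s)$. Its score is
\[
F(\theta;\x)=A\big(f_1(\theta;\x),\dots,f_S(\theta;\x)\big),\qquad A(u_1,\dots,u_S)=\psi^{-1}\Big(\frac1S\sum_s\psi(u_s)\Big).
\]

\textbf{Algorithm and Regret:} Projected Online Gradient Descent (OGD) starts at $\theta_1=\theta_0$. Its update and regret are
\begin{align}
\theta_{t+1}&=\Pi_B\Big(\theta_t-\frac{\eta_t}{S}\sum_s\nabla_\theta\,\ell\big(y_t,f_s(\theta_t;\x_t)\big)\Big),\label{eq:ogd}\\
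\Rt(T)&=\sum_{t=1}^T\ell\big(y_t,F(\theta_t;\x_t)\big)-\min_{\theta\in B}\sum_{t=1}^T\ell\big(y_t,F(\theta;\x_t)\big).\label{eq:regret}
\end{align}
For any other learner, its own scores replace $F(\theta_t;\x_t)$ in the first sum.

\textbf{Assumptions we do not need:} \citet{deb} also assume \emph{realizability}, $\E[y_t\mid\x_t]=h(\x_t)$ for an arbitrary unknown $h$ with values in $[0,1]$, and the \emph{NTK condition} (their Assumption 5)
\begin{equation}
\NTK:=\big[\langle\nabla f(\theta_0;\x_t),\nabla f(\theta_0;\x_{t'})\rangle\big]_{t,t'}\succeq\lambda_0 I,\qquad\lambda_0>0.\label{eq:ntk}
\end{equation}

\textbf{Notation:} Constants, including those in $\cO(\cdot)$, may depend on $L,\phi,\sigma_1,\rho_1,c_p,c_S,z$. They never depend on $T,m,d,\rho,\lambda_0$ or the data. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

\section{Online Neural Regression: Regret Bounds}
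\label{sec:regret}

\subsection{Upper bound for Square and KL Loss}

\begin{theorem}[\textbf{Logarithmic regret}]
\label{thm:main}
For either loss there are constants $a,m_0>0$ with the following property. Let $\rho>0$, and choose
\[
m\ge\max\{m_0,\ d,\ T^5,\ \rho^2,\ \rho^{-5}\},\qquad \eta_t=\frac{S}{N(1+at)} .
\]
With probability at least $1-1/m\ge1-T^{-5}$ over $\theta_0$ and the perturbations, the algorithm \eqref{eq:ogd} has $\Rt(T)=\cO(\log T)$ on every data sequence.
\end{theorem}

\emph{Proof sketch.} There are four steps, proved in full in Appendix~\ref{app:main}.
\begin{enumerate}
\item \textbf{The network is nearly constant in the input:} For $\theta\in B$, changing $\x$ changes $f(\theta;\x)$ by $\cO(m^{-1/2})$.
\item \textbf{A scalar recursion competes with constants:} The sequence $w_{t+1}=w_t-\ell'(y_t,w_t)/(1+at)$ has $\cO(\log T)$ regret against constant scores.
\item \textbf{The learner tracks this recursion:} The $\xi_s$ are long and almost orthogonal. A tiny step in $\theta$ therefore makes each $f_s$ take its own scalar gradient step, while $f$ barely moves.
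\item \textbf{Comparing the losses:} The learner's score is within $1/T$ of $w_t$, and each comparator's scores are within $1/T$ of a constant. These errors cost $\cO(1)$ in total.
\end{enumerate}

\begin{remark}[\textbf{Relation to the original statements}]
Given $\lambda_0>0$, take $\rho=\Theta(\sqrt T/\lambda_0)$, $\rho_1=\Theta(1)$ and $S=\Theta(\log m)$. Theorem~\ref{thm:main} then gives Theorems 3.2 and 3.3 of \citet{deb}, which leave the step sizes, the width and $c_p$ to be chosen. Any constant $c_p>0$ works. For $\lambda_0=\cO(1)$, a width of order $T^5+T/\lambda_0^2+d$ suffices. Our step sizes are smaller than those in their proof by a factor of order $S/N$.
\end{remark}

\begin{remark}[\textbf{The perturbation does not give strong convexity}]
\label{rem:sc}
The first-layer directions $U$ with $U\x_t=0$ form a space of dimension at least $m(d-1)$. If $m(d-1)>S$, some nonzero such direction is orthogonal to every $\xi_s$. All the $f_s(\cdot;\x_t)$ are constant along it, so the loss in \eqref{eq:ogd} is not strongly convex on $B$. The argument in Appendix C.2 of \citet{deb} controls the Hessian in one direction fixed before the signs are drawn, whereas strong convexity concerns all directions at once.
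\end{remark}

\subsection{Lower bound under the NTK condition}

Theorem~\ref{thm:main} compares the learner with nearly constant functions. The NTK condition was meant to make the comparators rich enough to interpolate the data, but it fails at large widths.

\begin{proposition}[\textbf{Size of the NTK}]
\label{prop:ntk}
If $m\ge d$, then with probability at least $1-Le^{-m/2}$ we have $\lambda_{\min}(\NTK)=\cO(1/m)$ for every choice of $T\ge2$ contexts.
\end{proposition}

On this event, \eqref{eq:ntk} and $m=\Omega(T^5L/\lambda_0^6)$ are incompatible for large $T$. Theorem~\ref{thm:main} does not rely on this incompatibility, since it does not assume \eqref{eq:ntk}. One could instead read the original statements with a $\lambda_0$ that is valid at the width actually used. On that reading they are false.

\begin{theorem}[\textbf{Linear regret with a valid $\lambda_0$}]
\label{thm:lower}
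Let $L=1$, $\phi(0)=0$ and $\frac12\le\phi'\le1$, for example $\phi(u)=(u+\tanh u)/2$. Let $z\le1/3$ and fix $c_\rho>0$. There are $\beta\in(0,1]$ and $T_0$, depending only on $c_\rho,\sigma_1,c_S$, such that the following hold for $T\ge T_0$, $d=2T$, the scaled basis vectors $\x_t=\beta\mathbf e_t$, every width $m$ and every $c_p\ge0$.
\begin{enumerate}
\item[(a)] Condition \eqref{eq:ntk} always holds with $\lambda_0=\beta^2/(4m^2)$.
\item[(b)] Let $\rho\ge c_\rho\sqrt T/\lambda_{\min}(\NTK)$. For either loss and every online learner, there is a fixed $h$ with values in $\{\frac13,\frac23\}$ such that the labels $y_t=h(\x_t)$ give $\Rt(T)\ge T/144$ with probability at least $1/4$.
\end{enumerate}
\end{theorem}

Both results are proved in Appendix~\ref{app:lower}.

\begin{remark}[\textbf{Rescaling does not help}]
The last step of the proof of Theorem~\ref{thm:lower} uses only that the contexts are distinct. For any architecture, normalization and input dimension, a class that interpolates arbitrary labels on $T$ points forces $\Omega(T)$ regret.
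\end{remark}

\section{Neural Contextual Bandits: Lower and Upper Bounds}
\label{sec:bandit}

In round $t$ the learner sees $\x_{t,1},\dots,\x_{t,K}$ in the unit ball and picks $k_t$. It observes $y_{t,k_t}\in[0,1]$, whose mean given the past and this choice is $h(\x_{t,k_t})$. With $k_t^*$ a minimizer of $h(\x_{t,k})$ over $k$, put
\[
\Reg(T)=\E\sum_t\big(y_{t,k_t}-y_{t,k_t^*}\big),\qquad L^*=\sum_ty_{t,k_t^*}.
\]
The reductions to regression need a comparator that agrees with $h$. The ball in Theorem~\ref{thm:main} need not contain one, and no other argument can fill this gap.

\begin{theorem}[\textbf{Linear bandit regret}]
\label{thm:bandit}
Fix $K\ge2$, any $KT$ distinct contexts, and any algorithm. There is a noiseless instance with $L^*=0$ and $\Reg(T)\ge(1-1/K)T$. There is also such an instance on which the regret conditional on $(\theta_0,\varepsilon_1,\dots,\varepsilon_S)$ is at least $T/4$ with probability at least $1/3$.
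\end{theorem}

For the network of Theorem~\ref{thm:lower} and $KT$ distinct contexts $\beta\mathbf e_i$, the NTK is positive definite at every width. Theorems 4.1 and 4.2 of \citet{deb} therefore fail on instances that satisfy their assumptions. Uniform play has regret at most $(1-1/K)T$, so it is minimax optimal under those assumptions.

A useful bound has to restrict $h$. The following one, assembled from known arguments, shows where the restriction enters.

\begin{proposition}[\textbf{Bound under a norm condition}]
\label{prop:repair}
Let $g(\theta;\x)$ be a differentiable model and $B$ a closed convex set. Let $\theta_1,\theta^*\in B$ satisfy $\|\theta_1-\theta^*\|\le R$. Suppose the outputs have conditional variance at most $\nu^2$, and that for all $\theta\in B$ and all contexts
\[
\|\nabla g(\theta;\x)\|\le G,\qquad\big|g(\theta;\x)+\langle\nabla g(\theta;\x),\theta^*-\theta\rangle-h(\x)\big|\le\epsilon .
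\]
Train $g$ by projected OGD on the square loss with a constant step $\eta\le1/(2G^2)$, and give its predictions, clipped to $[0,1]$, to SquareCB \citep{fr}. With exploration parameter $\Gamma=\sqrt{8KT/Q}$,
\[
\Reg(T)\le\sqrt{2KTQ},\qquad\text{where }Q=R^2/\eta+\eta G^2\nu^2T+2\epsilon^2T .
\]
\end{proposition}

Both results are proved in Appendix~\ref{app:bandit}.

\begin{remark}
Suppose $\epsilon\le T^{-1/2}$. Without noise, $\eta=1/(2G^2)$ gives $\cO\big((1+GR)\sqrt{KT}\big)$. With noise and constant $G,R$, a step of order $T^{-1/2}$ gives the known rate $\cO(\sqrt K\,T^{3/4})$. When $GR$ is of order $\sqrt T$, the bound is trivial.
\end{remark}

\section{Related Work}

\textbf{Online Regression and Contextual Bandits:} The closest work is \citet{deb}, to whom the perturbed algorithm and the statement of the logarithmic bounds are due. We know of no other proof of those bounds. Their general QG theorem is neither used nor contested here. \citet{dgb} build on logarithmic neural regression regret in the conservative bandit setting; we have not examined the consequences for that work.

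Our scalar lemma is the analysis of OGD for strongly convex losses by \citet{hak}. Our lower bounds use the standard device of unpredictable labels on a shattered set \citep[cf.][]{little}. Proposition~\ref{prop:repair} combines the Widrow--Hoff analysis of \citet{clw} with the reduction of \citet{fr}.

\textbf{Overparameterized Models:} The $\cO(m^{-1/2})$ Lipschitz constant in the input and the $\cO(1)$ gradient bound already appear in \citet[Lemma 4.1]{bczb}. We reprove them in a few lines. What we add is that they reduce the regret problem to one dimension. That large gradients let the outputs move while the parameters stay almost fixed is the mechanism of lazy training \citep{cob}. Controlling accumulated errors through nonexpansive gradient steps is also standard \citep[e.g.,][]{hrs}.

\section{Conclusion}

With the width chosen after the radius, both logarithmic regression bounds follow from a Lipschitz estimate and a scalar recursion. The perturbation acts as a trainable intercept, and the comparators are nearly constant. Once the comparators can interpolate, the regret is linear. Sublinear guarantees for neural bandits therefore need a restriction on $h$ beyond boundedness and a positive definite NTK.

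\appendix

\section{Proof of the Logarithmic Regret Bound (Theorem~\ref{thm:main})}
\label{app:main}

We quote two facts. An $m\times n$ standard Gaussian matrix has norm at most $\sqrt m+\sqrt n+r$ except with probability $e^{-r^2/2}$ \citep[Theorem 5.32 and Proposition 5.34]{ver}. By Hoeffding's inequality, a sum of $p$ independent uniform signs has absolute value at most $\delta p$ except with probability $2e^{-\delta^2p/2}$.

Set $\delta=m^{-1/4}$, so that $N^{-1/2}=\cO(\delta)$. Since $d\le m\le p$, taking $r=\sqrt m$ and union bounds gives
\begin{align}
\|W_0^{(l)}\|&\le2\sigma_1\sqrt m\quad\text{for all }l, &&\text{except with probability }Le^{-m/2},\label{eq:good1}\\
|\langle\xi_s,\xi_{s'}\rangle|&\le\delta N\quad\text{for all }s\ne s', &&\text{except with probability }S^2e^{-\sqrt m/2}.\label{eq:good2}
\end{align}
For large $m_0$ the two failure probabilities sum to at most $1/m$. The rest of the proof is deterministic on these events.

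\textbf{Step 1. The network is nearly constant in the input.}

\begin{lemma}
\label{lem:flat}
Assume \eqref{eq:good1} and $\rho\le\sqrt m$. For $\theta,\bar\theta\in B$ and $\x,\bar\x$ in the unit ball, we have $|f(\theta;\x)|=\cO(1)$, $\|\nabla_\theta f(\theta;\x)\|=\cO(1)$, and
\begin{equation}
|f(\theta;\x)-f(\bar\theta;\bar\x)|=\cO\big(\|\theta-\bar\theta\|+m^{-1/2}\|\x-\bar\x\|\big).\label{eq:flat}
\end{equation}
\end{lemma}

\begin{proof}
On $B$ we have $m^{-1/2}\|W^{(l)}\|\le2\sigma_1+1$. Write $\bar\alpha^{(l)}$ for the activations at $(\bar\theta,\bar\x)$. Since $\phi$ is Lipschitz,
\begin{align*}
\|\alpha^{(l)}\|&\le|\phi(0)|\sqrt m+\cO\big(\|\alpha^{(l-1)}\|\big),\\
\|\alpha^{(l)}-\bar\alpha^{(l)}\|&=\cO\big(\|\alpha^{(l-1)}-\bar\alpha^{(l-1)}\|+m^{-1/2}\|\bar\alpha^{(l-1)}\|\,\|W^{(l)}-\bar W^{(l)}\|_F\big).
\end{align*}
Induction on $l$ gives
\begin{equation}
\|\alpha^{(l)}\|=\cO(\sqrt m),\qquad\|\alpha^{(l)}-\bar\alpha^{(l)}\|=\cO\big(\|\x-\bar\x\|+\|\theta-\bar\theta\|\big).\label{eq:layers}
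\end{equation}
Now $f=m^{-1/2}\bv^\top\alpha^{(L)}$ and $\|\bv\|\le1+\rho_1$, which gives $|f|=\cO(1)$ and \eqref{eq:flat}. Taking $\bar\x=\x$ bounds the gradient in the interior of $B$, and hence on $B$ by continuity.
\end{proof}

\textbf{Step 2. A scalar recursion competes with constants.}

Choose a constant $M$ such that $J=[-M,M]$ contains every value of $f$ allowed by Lemma~\ref{lem:flat}, and also the minimizer $\psi^{-1}(y)$ of $\ell(y,\cdot)$ for every admissible label $y$. Let $a=\min_J\psi'\in(0,1]$. Write $\ell_t=\ell(y_t,\cdot)$ and define
\[
\gamma_t=\frac1{1+at},\qquad \Phi_t(u)=u-\gamma_t\ell_t'(u),\qquad w_1=f(\theta_0;\x_1),\qquad w_{t+1}=\Phi_t(w_t).
\]
Note that $\sum_{t\le T}\gamma_t\le a^{-1}\ln(1+T)$. Since $\ell_t'$ vanishes at a point of $J$ and $0<\ell_t''\le1$,
\begin{equation}
|\ell_t'(u)|\le\lambda:=2M+1\qquad\text{for }|u|\le M+1.\label{eq:lip}
\end{equation}

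\begin{lemma}
\label{lem:scalar}
Each $\Phi_t$ is $1$-Lipschitz, each $w_t$ lies in $J$, and $\sum_{t\le T}\big(\ell_t(w_t)-\ell_t(w)\big)\le2M^2+\frac{\lambda^2}{2a}\ln(1+T)$ for all $w\in J$.
\end{lemma}

\begin{proof}
We have $0\le\Phi_t'\le1$, and $\Phi_t$ fixes $\psi^{-1}(y_t)\in J$. So $\Phi_t(u)$ lies between $u$ and $\psi^{-1}(y_t)$, and the first two claims follow. Strong convexity on $J$ and the identity $w_{t+1}-w=(w_t-w)-\gamma_t\ell_t'(w_t)$ give
\begin{align*}
\ell_t(w_t)-\ell_t(w)&\le\ell_t'(w_t)(w_t-w)-\frac a2(w_t-w)^2\\
&=\frac{1+a(t-1)}2(w_t-w)^2-\frac{1+at}2(w_{t+1}-w)^2+\frac{\gamma_t}2\,\ell_t'(w_t)^2 .
\end{align*}
Sum over $t$, using $|w_1-w|\le2M$ and \eqref{eq:lip}.
\end{proof}

\textbf{Step 3. The learner tracks this recursion.}

\begin{lemma}
\label{lem:track}
Let $u_{t,s}=f_s(\theta_t;\x_t)$. If $m_0$ is large enough, then $|u_{t,s}-w_t|\le1/T$ for all $t\le T$ and $s\le S$.
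\end{lemma}

\begin{proof}
Put $\omega=m^{-1/5}$. Taking $m_0\ge\rho_1^{-5}$, we have $\omega\le\min\{1/T,\rho,\rho_1\}$. Let
\[
\Delta_t=\max\big\{\|\theta_t-\theta_0\|,\ \max_s|u_{t,s}-w_t|\big\},\qquad\text{so that }\Delta_1=0.
\]
Suppose $t<T$ and $\Delta_t\le\omega/2$. The residuals $r_s=\ell_t'(u_{t,s})$ satisfy $|r_s|\le\lambda$ by \eqref{eq:lip}. The gradient $g=\nabla f(\theta_t;\x_t)$ has norm $\cO(1)$ by Lemma~\ref{lem:flat}. The step in \eqref{eq:ogd}, before projection, is
\[
D=-\frac{\gamma_t}N\sum_{s'}r_{s'}(g+\xi_{s'}).
\]
From $\|\xi_s\|^2=N$, $N^{-1/2}=\cO(\delta)$ and \eqref{eq:good2}, we have
\[
\frac{\|g+\xi_{s'}\|}N=\cO(\delta),\qquad\frac{\langle\xi_s,g+\xi_{s'}\rangle}N=\mathbf 1\{s=s'\}+\cO(\delta).
\]
Therefore
\[
\|D\|=\cO(S\delta\gamma_t),\qquad\langle\xi_s,D\rangle=-\gamma_tr_s+\cO(S\delta\gamma_t).
\]
For large $m_0$ we get $\|D\|\le\omega/2$. Thus $\theta_t+D\in B$, and $\theta_{t+1}=\theta_t+D$. By \eqref{eq:flat},
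\[
u_{t+1,s}=u_{t,s}+\langle\xi_s,D\rangle+f(\theta_{t+1};\x_{t+1})-f(\theta_t;\x_t)=\Phi_t(u_{t,s})+\cO(S\delta\gamma_t+\delta^2).
\]
Since $\Phi_t$ is $1$-Lipschitz, $\Delta_{t+1}\le\Delta_t+C(S\delta\gamma_t+\delta^2)$ for a constant $C$ that does not depend on $m_0$. As $T\le m^{1/5}$, the sum of these increments over all $t\le T$ is $\cO(m^{-1/4}\log^2m)$, which is at most $\omega/2$ for large $m_0$. By induction, $\Delta_t\le\omega/2$ for all $t\le T$.
\end{proof}

\textbf{Step 4. Comparing the losses.}

We have $A(w,\dots,w)=w$, and $A$ is $1$-Lipschitz for the maximum norm. This is clear for square loss. For KL loss, put $q_s=\psi(u_s)$ and let $\bar q$ be their mean. The partial derivatives of $A$ are $q_s(1-q_s)/\big(S\bar q(1-\bar q)\big)$. They are positive, and sum to at most $1$ because $q(1-q)$ is concave.

Lemma~\ref{lem:track} now gives $|F(\theta_t;\x_t)-w_t|\le1/T$. By \eqref{eq:lip},
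\begin{equation}
\sum_t\ell_t\big(F(\theta_t;\x_t)\big)\le\sum_t\ell_t(w_t)+\lambda.\label{eq:learner}
\end{equation}
Next fix $\theta\in B$. The perturbation does not depend on $\x$, so \eqref{eq:flat} gives $|F(\theta;\x_t)-F(\theta;0)|=\cO(m^{-1/2})\le1/T$ for large $m_0$. Let $w$ be $F(\theta;0)$ clipped to $J$. Clipping is $1$-Lipschitz, and it does not increase $\ell_t$, which is convex with its minimizer in $J$. Hence
\begin{equation}
\sum_t\ell_t\big(F(\theta;\x_t)\big)\ge\sum_t\ell_t(w)-\lambda.\label{eq:comparator}
\end{equation}
Subtracting \eqref{eq:comparator} from \eqref{eq:learner} and applying Lemma~\ref{lem:scalar} yields
\[
\Rt(T)\le2M^2+2\lambda+\frac{\lambda^2}{2a}\ln(1+T).
\]
This proves Theorem~\ref{thm:main}.\qed

\section{Proofs of the Limits on the Regression Bound (Section~\ref{sec:regret})}
\label{app:lower}

\subsection{Size of the NTK (Proof of Proposition~\ref{prop:ntk})}

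Work on the event \eqref{eq:good1}, and use \eqref{eq:layers} with $\rho=1$. As a function of the weight matrices, $f$ is $\cO(m^{-1/2})$-Lipschitz near $\theta_0$, so that block of its gradient has norm $\cO(m^{-1/2})$. The remaining block is $m^{-1/2}\alpha^{(L)}$, which changes by $\cO(m^{-1/2})$ when the input changes. Testing $\NTK$ on $(\mathbf e_1-\mathbf e_2)/\sqrt2$ gives $\lambda_{\min}(\NTK)\le\frac12\|\nabla f(\theta_0;\x_1)-\nabla f(\theta_0;\x_2)\|^2=\cO(1/m)$.\qed

\subsection{Linear Regret (Proof of Theorem~\ref{thm:lower})}

Let $\beta=\min\big\{1,\ c_\rho/\big(4(1+\sigma_1)(1+\sigma_1^2)\big)\big\}$, and let $\bc_t$ be column $t$ of $W_0^{(1)}$. Then
\[
f(\theta_0;\x_t)=m^{-1/2}\bv_0^\top\phi(\beta m^{-1/2}\bc_t).
\]

\textbf{Step 1. The NTK.} The gradient of $f(\cdot;\x_t)$ in $W^{(1)}$ is supported on column $t$, and its norm at $\theta_0$ lies in $[\beta/(2m),\beta/m]$. These gradients are orthogonal for distinct $t$, and the $\bv$-block adds a positive semidefinite matrix to $\NTK$. This proves (a).

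The $\bv$-block has norm at most $\beta\|\bc_t\|/m$. By Markov's inequality, $\sum_{t\le T}\|\bc_t\|^2\le\sigma_1^2mT$ with probability at least $3/4$. On that event,
\[
\lambda_{\min}(\NTK)\le\frac{\operatorname{tr}\NTK}T\le\frac{\beta^2(1+\sigma_1^2)}m,\qquad\text{so}\qquad\rho\ge\frac{4(1+\sigma_1)m\sqrt T}\beta .
\]

\textbf{Step 2. Interpolation.} Fix targets $u_1,\dots,u_T\in[-1,1]$. Replacing $\bc_t$ by $\bc_t+b\bv_0$ changes only the output at $\x_t$, with derivative in $b$ at least $\beta/(2m)$. Since $|f(\theta_0;\x_t)|\le\beta\|\bc_t\|/m$, the value $u_t$ is reached with $|b|\le2m/\beta+2\|\bc_t\|$. Together these changes form a displacement $D_1$ of the first $T$ columns, with
\[
\|D_1\|\le2m\sqrt T/\beta+2\sigma_1\sqrt{mT}\le\rho/2 .
\]

\textbf{Step 3. Cancelling the perturbation.} The last $T$ columns do not affect $f$ at any $\x_t$. Put $n=mT$. Let the rows of $E_1,E_2\in\{\pm1\}^{S\times n}$ be the restrictions of the $\varepsilon_s$ to the first and to the last $T$ columns. Then $\E\|E_iE_i^\top/n-I\|_F^2=S(S-1)/n$. Since $S^2/m$ is bounded, Markov's inequality shows that for $T\ge T_0$, with probability at least $3/4$, both matrices $E_iE_i^\top$ have all eigenvalues in $[n/2,3n/2]$. Displace the last $T$ columns by
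\[
D_2=-E_2^\top(E_2E_2^\top)^{-1}E_1D_1 .
\]
Then $E_1D_1+E_2D_2=0$ and $\|D_2\|\le\sqrt3\|D_1\|$. The total displacement has norm at most $2\|D_1\|\le\rho$ and is orthogonal to every $\xi_s$. It gives $\theta\in B$ with $F(\theta;\x_t)=u_t$ for all $t$.

For labels in $\{\frac13,\frac23\}$, the targets $\psi^{-1}(y_t)$ lie in $[-1,1]$. So on an event of probability at least $1/2$, which does not depend on the labels, the minimum in \eqref{eq:regret} is zero for every such label sequence.

\textbf{Step 4. The learner's loss.} Draw the values $h(\x_t)$ independently and uniformly from $\{\frac13,\frac23\}$, and condition on all other randomness. Call round $t$ a miss if the prediction is at least $\frac12$ and $y_t=\frac13$, or if it is below $\frac12$ and $y_t=\frac23$. Given the past, each round is a miss with probability $1/2$. So there are at least $T/2$ misses with probability at least $1/2$.

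In a miss the prediction is off by at least $1/6$. This costs at least $1/72$ in square loss, and at least $1/18$ in KL loss by Pinsker's inequality. Thus $\Rt(T)\ge T/144$ with joint probability at least $1/4$. By averaging, the same holds for some fixed $h$.\qed

\section{Proofs for Contextual Bandits (Section~\ref{sec:bandit})}
\label{app:bandit}

\begin{proof}[Proof of Theorem~\ref{thm:bandit}]
Draw $k_1^*,\dots,k_T^*$ independently and uniformly from $[K]$. Set $y_{t,k}=h(\x_{t,k})=\mathbf 1\{k\ne k_t^*\}$, which defines $h$ consistently because the contexts are distinct. Then $L^*=0$. The action $k_t$ is independent of $k_t^*$, so the regret averaged over $h$ is $(1-1/K)T$. This gives the first claim.

Let $X\in[0,T]$ be the expected regret given $h$, $\theta_0$ and the perturbations. Since $\E X\ge T/2$, we have $\Pr(X\ge T/4)\ge1/3$. Averaging over $h$ gives the second claim.
\end{proof}

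\begin{proof}[Proof of Proposition~\ref{prop:repair}]
Given predictions $\hat y\in[0,1]^K$ with smallest coordinate $\hat y_b$, SquareCB plays each $k\ne b$ with probability $\pi_k=1/\big(K+\Gamma(\hat y_k-\hat y_b)\big)$, and plays $b$ otherwise. \citet[Lemma 3]{fr} show that every $(h_1,\dots,h_K)\in[0,1]^K$ satisfies
\begin{equation}
\sum_k\pi_k\big(h_k-\min_jh_j\big)\le\frac{2K}\Gamma+\frac\Gamma4\sum_k\pi_k(\hat y_k-h_k)^2.\label{eq:igw}
\end{equation}
Let $r_t=g(\theta_t;\x_{t,k_t})-h(\x_{t,k_t})$. By assumption, $\langle\nabla g(\theta_t;\x_{t,k_t}),\theta_t-\theta^*\rangle=r_t-\zeta_t$ with $|\zeta_t|\le\epsilon$. Projection does not increase the distance to $\theta^*$. Conditionally on the past and on $k_t$, therefore,
\begin{align*}
\E\|\theta_{t+1}-\theta^*\|^2-\|\theta_t-\theta^*\|^2&\le-2\eta r_t(r_t-\zeta_t)+\eta^2G^2(r_t^2+\nu^2)\\
&\le-\eta r_t^2+2\eta\epsilon^2+\eta^2G^2\nu^2,
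\end{align*}
where we used $2r_t\zeta_t\le r_t^2/2+2\epsilon^2$ and $\eta G^2\le1/2$. Summing gives $\sum_t\E r_t^2\le Q$. Clipping to $[0,1]$ does not increase the error, so \eqref{eq:igw} yields $\Reg(T)\le2KT/\Gamma+\Gamma Q/4=\sqrt{2KTQ}$.
\end{proof}

\end{document}
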